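# Sharp Sample Complexity for Learning Mixtures of Generalized Linear Models with Arbitrary Mixing Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor methods learn mixtures of generalized linear models (GLMs) whose weight vectors are linearly independent. We ask how the sample size depends on the mixing weights, and which component is the bottleneck. With unlimited computation it is the rarest one. In polynomial time it need not be. For $r\le d^{2/5}$ well-conditioned, unbiased logistic classifiers in dimension $d$, with mixing weights $w_1\le\dots\le w_r$, we show that the threshold is $d\max_j (j+\sqrt r)/w_j^2$, up to logarithmic factors. The upper bound is a polynomial-time method built on score functions. The lower bound holds for all low-degree estimators and every choice of mixing weights. Both bounds extend to general response laws and to more components.

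## 1 Introduction

In a mixture of GLMs, each response is produced by one of $r$ models, and each model sees the input through one linear projection. The learner is not told which model was used. The mixing weights may be far from equal, and the rare components are often the ones of interest.

Two spectral approaches have guarantees. The mirroring trick of Sun et al. (2014) finds the span of the weight vectors from $O(d)$ samples, with a constant that depends on the mixture in an unspecified way. Sedghi et al. (2016) recover the vectors themselves by decomposing the cross-moment of the response with the third order score function. They state a sample bound of order $d^3r^4$. Neither result quantifies the effect of the mixing weights.

A natural guess is that a component of weight $w$ costs $d/w^2$ samples, so that only the smallest weight matters. We show that this is the statistical rate, and that efficient learning follows a different law. The cost of a component also depends on how many components are rarer than it, and on how many there are in total.

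### 1.1 Summary of Result

Sort the mixing weights as $w_1\le\dots\le w_r$. Let $k\ge3$ be the first order after one at which the response correlates with the score function. Unbiased logistic classifiers have $k=3$. Define

$$n^*=d\,\max_{j\in[r]}\ \frac{\min\{\,j+r^{1/(k-1)},\ \sqrt d\,\}^{\,k-2}}{w_j^2}.\tag{1}$$

**Theorem 1 (Informal Result).** *Consider well-conditioned weight vectors, Gaussian input and arbitrary mixing weights.*

1. *A polynomial-time method recovers all weight vectors to error $\epsilon$ from $\tilde O\big(n^*+(d+r^k)/(\epsilon^2w_1^2)\big)$ samples.*
2. *With $n\ll n^*$ samples, low-degree estimators fail in the worst case, even at weak recovery of the unknown part of the span.*
3. *With unlimited computation, the sample complexity is $\Theta(d/(\epsilon^2w_1^2))$.*

For constant $\epsilon$, the first two statements match whenever $r^k\le n^*w_1^2$. When $k=3$, this covers all mixing weights for $r\le d^{2/5}$. The table gives three examples in this range.

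| Mixing weights | Unlimited computation | Threshold $n^*$ |
|---|---|---|
| All equal | $dr^2$ | $dr^3$ |
| One weight $w\in[r^{-5/4},r^{-1}]$, the others equal | $d/w^2$ | $dr^3$ |
| One weight $w\le r^{-5/4}$, the others equal | $d/w^2$ | $d\sqrt r/w^2$ |

In the second row, the rarest component is not the bottleneck. In the third, the common components raise the cost of a lone rare one by a factor $\sqrt r$, although they are themselves easy to learn.

For equal weights, we also obtain the threshold $dr^2\min\{r,\sqrt d\}^{k-2}$ for the span, for all $r$ up to a constant fraction of $d$. Thus mirroring is optimal up to $\sqrt d$ components, and unfolding the full tensor is optimal from there on.

### 1.2 Overview of Techniques

**Mirroring the residual:** A slice of the score tensor along a direction $\phi$ reveals the components that correlate with $\phi$. The first moment supplies one such direction, but it is dominated by the common components and may be orthogonal to some weight vectors. We cancel the components found so far by a convex program, which needs only their span, and then slice along the residual. Each round removes a constant fraction of the remaining squared weight.

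**Hiding the first moment:** The first moment makes these mixtures easy to detect, so we bound estimation error directly through cumulants. We use two priors. In the first, many components tilt slightly to cancel the first moment of the rarest one. In the second, the weight vectors are the net flows at the vertices of an expander. Their weighted sum is then fixed, while each depends on only five others.

## 2 Problem Formulation

**Notations:** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. For a subspace $V$, the orthogonal projector is $P_V$, and $P_V^\perp=I-P_V$. The matrix $U_J$ consists of the columns of $U$ indexed by $J$.

Let $T$ be a symmetric tensor of order $k$. For $X$ of order $k-1$, the vector $T(I,X)$ is their contraction. For subspaces $\mathcal A\subseteq(\mathbb R^d)^{\otimes i}$ and $\mathcal B\subseteq(\mathbb R^d)^{\otimes(k-i)}$, we write $T[\mathcal A;\mathcal B]$ for the matrix of $T$ as a bilinear form on $\mathcal A\times\mathcal B$, in orthonormal bases.

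The order $k$, the parameter $\kappa$ below and the response law are fixed. The constants $c,C$ may depend on them, and $d$ is sufficiently large. The notation $\tilde O$ hides powers of $\log d$. "With high probability" (w.h.p.) means with probability $1-d^{-C}$ for any desired $C$.

### 2.1 Learning Problem

A sample $(x,y)$ is drawn as follows. The input $x\in\mathbb R^d$ has density $p$. An index $j\in[r]$ is chosen with probability $w_j$, independently of $x$. The response $y$ is then drawn from a law that depends on $x$ only through $\langle u_j,x\rangle$. Scale and bias are absorbed into this law, so $\|u_j\|=1$.

The goal is to recover $U=[u_1|\dots|u_r]$ up to signs and permutation, with error at most $\epsilon$ in each column. We take $d^{-\kappa}\le\epsilon\le c$, and assume throughout:

**(A1)** The $r$ singular values of $U$ lie in $[1/\kappa,\kappa]$, and $w_1\ge d^{-\kappa}$.

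The learner knows $r$, $k$ and $\kappa$, but need not know the mixing weights.

## 3 Learning under Gaussian Input

In this section $x\sim\mathcal N(0,I_d)$, and all components share a response law $\pi(y,z)P_Y(dy)$. Here $P_Y$ is the marginal of $y$ when $z\sim\mathcal N(0,1)$. Following Damian et al. (2024), we expand in orthonormal Hermite polynomials:

$$\pi(y,z)=1+\sum_{m\ge1}\zeta_m(y)\,\mathsf h_m(z).$$

The law has *order $k$* if $\zeta_1\neq0$, $\zeta_2=\dots=\zeta_{k-1}=0$ and $\zeta_k\ne0$. It is *regular* if

$$\sum_m m\|\zeta_m\|_{L^2(P_Y)}^2<\infty\qquad\text{and}\qquad \sup_y\mathbb E_z\big[\pi(y,z)^{-1}\big]<\infty .$$

We assume that the law is regular and has order $k\ge3$.

An unbiased logistic classifier has $\pi=1+yg(z)$ with $g(z)=\tanh(az)$ and $a>0$. It is regular. Its order is 3, because $g$ is odd and increasing and $\mathbb E[g'''(z)]=\mathbb E[zg''(z)]<0$.

### 3.1 Toy Example: orthonormal weight vectors

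We begin with a heuristic derivation of (1), for $k=3$ and orthonormal $u_j$. Up to constants, the first and third cross-moments are $\sum_jw_ju_j$ and $\sum_jw_ju_j^{\otimes3}$. The slice of the latter along a unit vector $\phi$ has eigenvalues $w_j\langle u_j,\phi\rangle$, and its sampling error is $\sqrt{d/n}$. So it reveals $u_j$ when

$$nw_j^2/d\gtrsim\langle u_j,\phi\rangle^{-2}.$$

Suppose the components after $j$ have been found and subtracted from the first moment. What remains is $\sum_{l\le j}w_lu_l$, together with an error of squared norm $d/n$ from each subtraction. Taking $\phi$ along this residual gives

$$\langle u_j,\phi\rangle^{-2}\lesssim j+\frac{rd}{nw_j^2}.$$

The condition therefore holds once $nw_j^2/d\gtrsim j+\sqrt r$.

### 3.2 Learning GLM mixtures

Let $\mathcal S_m=(-1)^m\nabla^{(m)}p/p$ be the score function of order $m$. For functions $\tau_m$ bounded by one, the Hermite expansion gives

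$$M_m:=\mathbb E[\tau_m(y)\,\mathcal S_m(x)]=\sum_{j\in[r]}w_j\,\rho_{j,m}\,u_j^{\otimes m},\qquad m\in\{1,k\}.\tag{2}$$

The choice $\tau_m=\operatorname{sign}\zeta_m$ makes $\rho_{j,m}=\sqrt{m!}\,\mathbb E|\zeta_m|$ a positive constant. For binary responses, $\tau_m(y)=y$ also gives nonzero coefficients, so the activation need not be known.

Each empirical moment below, marked by a hat, uses a fresh batch of samples. We need two subroutines.

- $\mathrm{Range}(\mathcal A;\mathcal B)$ forms two independent estimates $\hat N,\hat N'$ of $M_k[\mathcal A;\mathcal B]$. It returns the top $r$-dimensional eigenspace of $\hat N\hat N'^\top+\hat N'\hat N^\top$. If $\dim\mathcal A\le r$, it returns $\mathcal A$.
- $\mathrm{Mirror}(\mathcal R)=\mathrm{Range}(\mathbb R^d;\mathbb R^d\otimes\mathcal R)$, for a subspace $\mathcal R\subseteq(\mathbb R^d)^{\otimes(k-2)}$. A single tensor stands for its span, and $\mathrm{Mirror}(0)=\{0\}$.

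Let $\mathcal X(V)$ be the convex set of $X\in V^{\otimes(k-1)}$ whose first unfolding has spectral norm at most $C_0=\kappa^2(2\kappa)^{k-1}$.

> **Algorithm 1: Residual mirroring**
>
> 1. If $r>\sqrt d$, set $V=\mathrm{Mirror}\big((\mathbb R^d)^{\otimes(k-2)}\big)$ and go to line 6. Otherwise set $V=\{0\}$ and repeat lines 2–5 for $C\log d$ rounds.
> 2. Choose $X\in\mathcal X(V)$ to minimize $\|P_V(\hat M_1-\hat M_k(I,X))\|$.
> 3. On a fresh batch, compute $\theta=\hat M_1-\hat M_k(I,X)$.
> 4. Compute $\mathcal R=\mathrm{Range}(V^{\otimes(k-2)};\mathbb R^d\otimes V)$.
> 5. Add to $V$ the subspaces $\mathrm{Mirror}(\mathcal R)$, $\mathrm{Mirror}((P_V\theta)^{\otimes(k-2)})$ and $\mathrm{Mirror}((P_V^\perp\theta)^{\otimes(k-2)})$.
> 6. Recover the individual vectors from $V$, as in Appendix B.

**Theorem 2 (Sample Complexity).** *Algorithm 1 runs in polynomial time. Given*

$$n=\tilde O\left(n^*+\frac{d+r^k}{\epsilon^2w_1^2}\right)$$

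*samples, it recovers every $u_j$ to error $\epsilon$ w.h.p. Moreover, for any $r\le d$, the single call in line 1 returns an $r$-dimensional $V$ with $\|P_V^\perp U\|\le\epsilon$ from $\tilde O(d^{k/2}/(\epsilon^2w_1^2))$ samples.*

**Proof outline:** Components with a constant projection on $V$ are found through $\mathcal R$. The norm constraint prevents $X$ from cancelling the other components, so they survive in $\theta$. Since $\sum_j1/j$ is only logarithmic, components carrying a constant share of the remaining squared weight correlate with $P_V\theta$ or $P_V^\perp\theta$ as strongly as (1) requires. See Appendix A.2.

**Remark: Every order occurs.** Choose a bounded, compactly supported density that matches the first $k-2$ Gaussian moments but not the next one. Let $g'$ be proportional to its ratio to the Gaussian density, scaled so that $|g|\le1/2$. Binary responses with $\mathbb E[y|z]=g(z)$ are then regular of order $k$. So the exponent of $r$ in (1) is unbounded even among monotone activations.

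### 3.3 Lower Bound

An estimator has *degree $D$* if it is a sum of square-integrable functions, each depending on at most $D$ samples. This includes all polynomials of degree $D$, after any square-integrable transformation of the individual samples. Failure of such estimators at degree well above $\log d$ is a standard form of evidence for computational hardness (Schramm and Wein, 2022). It is not a proof against all polynomial-time algorithms.

For a random matrix, write $\operatorname{Var}(\Theta)=\mathbb E\|\Theta-\mathbb E\Theta\|_F^2$.

**Theorem 3 (Low-degree lower bound).** *Let $2\le r\le cd$, and fix any mixing weights with $w_1\ge d^{-\kappa}$. There are a prior on $U$ and a coordinate projector $\Pi$ with the following properties.*

1. *With probability $1-e^{-cd}$, the singular values of $U$ lie between two positive absolute constants.*
2. *The matrix $\Theta=\Pi UU^\top\Pi$ satisfies $\operatorname{Var}(\Theta)\ge\frac12\mathbb E\|\Theta\|_F^2>0$.*
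3. *Every estimator $F$ of degree $D$ satisfies*
$$\mathbb E\|F-\Theta\|_F^2\ \ge\ \Big(1-(D\log d)^C\,\frac n{n^*}\Big)\operatorname{Var}(\Theta).$$

The target $\Theta$ does not depend on the signs or the order of the columns. Its range is the part of $\operatorname{span}(U)$ that the prior leaves unknown, projected onto the coordinates of $\Pi$. For fixed $\delta>0$ and $n\le n^*d^{-\delta}$, even degree $d^{c\delta}$ does asymptotically no better than ignoring the data. For the proof, see Appendices A.3 and A.4.

The obstruction is computational, as the next result shows.

**Proposition 4 (Statistical rate).** *With unlimited computation, $O(d/(\epsilon^2w_1^2))$ samples suffice. For $2\le r\le d/2$, this order is also necessary.*

For the proof, see Appendix A.5.

## 4 Learning GLM Mixtures under General Input Distribution

We now allow a general input density with known score functions, and a different response law for each component. Assume that $p$ has integrable derivatives up to order $k$.

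The form (2) still holds (Janzamin et al., 2014; Sedghi et al., 2016). Indeed, for bounded $g$, contracting $\int g(\langle u,x\rangle)\nabla^{(m)}p(x)\,dx$ with any vector orthogonal to $u$ gives zero. This symmetric tensor is therefore a multiple of $u^{\otimes m}$.

We make two assumptions for $m\in\{1,k\}$.

**(A2)** For all $j$, we have $1/\kappa\le|\rho_{j,m}|\le\kappa$.

**(A3)** For every tensor $B$ and every $s\ge2$, we have $\|\langle\mathcal S_m(x),B\rangle\|_{L^s}\le\kappa s^k\|B\|_F$.

**Theorem 5 (Recovery under general input).** *Under (A1)–(A3), the conclusions of Theorem 2 hold.*

**Remark: Examples.** Gaussian input satisfies (A3) by hypercontractivity, so Theorem 5 contains Theorem 2. The same holds for $x=x_0+\xi$, where $x_0$ is arbitrary and $\xi$ is an independent standard Gaussian. In that case $\mathcal S_m(x)$ is the conditional expectation of the Gaussian score of $\xi$, and Jensen's inequality applies.

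**Remark: Non-degeneracy.** For $m=k=3$ and $\tau_3(y)=y$, assumption (A2) is a quantitative form of the condition of Sedghi et al. (2016). For $m=1$, it asks that the average slope of the activation be bounded away from zero.

## 5 Related Works

**Learning mixtures of GLMs:** Li (1992) obtains the span from the second moment, which vanishes in the setting of Section 3. Sun et al. (2014) introduced mirroring to overcome this, and for $k=3$ our first round is a polynomial version of their step. The use of score tensors, and of powers of the response, follows Sedghi et al. (2016). Balasubramanian et al. (2018) analyze the tensor power method for incoherent vectors from a good initialization. Their statistical error is of order $\max\{\sqrt{d/n},d^{5/2}/n\}/w_1$. Without linear independence, Chen et al. (2022) and Diakonikolas et al. (2023) give superpolynomial upper and lower bounds. To our knowledge, no earlier work determines the dependence of efficient learning on the whole vector of mixing weights.

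**Multi-index models:** Damian et al. (2025) determine the exponent of $d$ when the number of directions is fixed. They, and Diakonikolas et al. (2025), grow a subspace in rounds, as we do. For fixed $r$ and fixed mixing weights, our mixtures need only $\tilde O(d)$ samples, so the law (1) is hidden in the constants of that theory. Oko et al. (2024) allow a growing number of nearly orthogonal ridge functions, with no first order term. Zhong et al. (2017) reduce to the span before decomposing a tensor, with sample size linear in $d$ and polynomial in the width.

**Tensor methods:** Unfolding, and the benefit of a correlated starting direction, go back to Richard and Montanari (2014). Our Range subroutine is a debiased unfolding, close to the spectral statistic of Damian et al. (2025). Appendix B combines the whitening of Fornasier et al. (2021) with Gaussian rounding (Ma et al., 2016). We claim no novelty for these two tools.

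**Low-degree estimation:** The cumulant method is due to Schramm and Wein (2022). Lemma 9 adapts their argument to independent samples, using a sample-wise notion of degree (Brennan et al., 2021; Kunisky, 2024). Bounding cumulants through a dependency graph is an idea of Janson (1988).

## 6 Conclusion

We have given a formula for the sample complexity of efficiently learning a mixture of GLMs, in terms of its mixing weights and its response law. It always exceeds the statistical rate, by a factor of at least $r^{(k-2)/(k-1)}$.

Our upper bound contains the additional term $r^k/w_1^2$, which does not depend on $d$. When this term exceeds $n^*$, our bounds for recovering the individual vectors do not match. We have also treated the condition number as a constant. Removing these two restrictions is left open.

## Appendix A: Proofs

In Appendices A.1, A.2 and B we assume (A1)–(A3). There, $n\le d^{O(1)}$ denotes the size of one batch, and $O(\log d)$ batches are used. The arguments of each call depend only on earlier batches, so we treat them as fixed. Convex programs are solved to inverse polynomial accuracy, which the error terms absorb.

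### A.1 Guarantees for the subroutines

**Lemma 6.** *Let $Z$ be a random $a\times b$ matrix with $\|\langle Z,B\rangle\|_{L^s}\le\kappa s^k\|B\|_F$ for all $B$ and all $s\ge2$. Let $E$ be the average of $n\ge a$ independent copies of $Z-\mathbb EZ$. For a fixed matrix $B$, with all dimensions at most $d^{O(1)}$, w.h.p.*

$$\|EB\|\le\tilde O\big((\sqrt a\,\|B\|+\|B\|_F)/\sqrt n\big).$$

**Proof:** We use the matrix Rosenthal inequality (Chen et al., 2012, Theorem A.1, after symmetrization and dilation). For independent centered matrices $Y_i$, and $s$ at least a constant times the logarithm of their dimensions, it gives

$$\Big\|\,\big\|\textstyle\sum_iY_i\big\|\,\Big\|_{L^s}\le C\sqrt s\,\sigma+Cs\,\big\|\max_i\|Y_i\|\big\|_{L^s},$$

where $\sigma^2=\max\{\|\sum\mathbb EY_iY_i^\top\|,\|\sum\mathbb EY_i^\top Y_i\|\}$.

Take $Y_i=(Z_i-\mathbb EZ)B$ and $s=C\log d$. The second moment bound gives $\sigma^2\le Cn(\|B\|_F^2+a\|B\|^2)$. Minkowski's inequality over the entries gives $\|\,\|Y_i\|_F\|_{L^s}\le Cs^k\sqrt a\|B\|_F$. The claim follows from $n^{1/s}=O(1)$, $a\le n$ and Markov's inequality. $\square$

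By (A3), the lemma applies to each single-sample estimate of $M_1$ or of $M_k[\mathcal A;\mathcal B]$.

We also use the following fact. If $N=\sum_j a_j(u_j\otimes y_j)^\top$ and $P$ is a projector, then

$$\Big\|P\big[\,\|y_1\|a_1\,|\dots|\,\|y_r\|a_r\,\big]\Big\|\le\kappa\|PN\|.\tag{3}$$

To see this, normalize the $y_j$, replacing any zero vector by a unit vector. The Gram matrix of the $u_j\otimes y_j$ is then the entrywise product of $U^\top U$ with a correlation matrix. By the Schur product theorem, it is at least $\kappa^{-2}I$.

**Lemma 7.** *The following hold w.h.p.*

*(a) If $N=M_k[\mathcal A;\mathcal B]$ is $a\times b$ with $a\le n$, then $R=\mathrm{Range}(\mathcal A;\mathcal B)$ satisfies $\|P_R^\perp N\|^2\le\tilde O((a+\sqrt{ab})/n)$.*

*(b) If $R=\mathrm{Mirror}(\mathcal R)$, then for every $A\subseteq[r]$,*

$$\|P_R^\perp U_A\|^2\le\tilde O\left(\frac{d\sqrt{\dim\mathcal R}}{n\,\min_{j\in A}w_j^2\,\|P_{\mathcal R}u_j^{\otimes(k-2)}\|^2}\right).$$

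**Proof:** Write $\hat N=N+E$ and $\hat N'=N+E'$. The row space of $N$ has dimension at most $a$. Applying Lemma 6 to an orthonormal basis of it gives, for all unit $v$,

$$|v^\top EN^\top v|\le\tilde O(\sqrt{a/n})\,\|N^\top v\|.$$

The same holds for $E'$. Lemma 6 also gives $\|E'\|\le\tilde O(\sqrt{(a+b)/n})$. Conditionally on $E'$, it gives $\|EE'^\top\|\le\tilde O(\sqrt{a/n})\|E'\|$.

Hence, for some $\nu=\tilde O((a+\sqrt{ab})/n)$,

$$NN^\top-\nu I\ \preceq\ \hat N\hat N'^\top+\hat N'\hat N^\top\ \preceq\ 3NN^\top+\nu I.$$

Since $N$ has rank at most $r$, the $(r+1)$-th eigenvalue of the middle matrix is at most $\nu$. So $\|N^\top v\|^2\le2\nu$ for every unit $v\perp R$. This proves (a). Part (b) follows from (a) and (3), with $y_j=P_{\mathcal R}u_j^{\otimes(k-2)}$. $\square$

### A.2 Proof of Theorems 2 and 5

Let $\eta=1/\log^2d$. We take the logarithmic factor in $n$ large enough that each of the finitely many expressions

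$$\tilde O(n^*/n)\qquad\text{and}\qquad\tilde O\big((d+r^k)/(n\epsilon^2w_1^2)\big)$$

arising below is at most $\eta^2$. From the term $j=1$ in (1),

$$n^*\ge d\,r^{(k-2)/(k-1)}/w_1^2\ge d\sqrt r/w_1^2.\tag{4}$$

We show that line 6 receives a subspace with $\dim V=\tilde O(r)$ and $\|P_V^\perp U\|=o(1)$. Appendix B then completes the proof.

The statement about line 1 is Lemma 7(b) with $\dim\mathcal R=d^{k-2}$. It also settles the case $r>\sqrt d$, since then $d^{k/2}\le r^k$.

Suppose now that $r\le\sqrt d$. Then $l+r^{1/(k-1)}\le2\sqrt d$ for all $l\in[r]$, and so

$$d\,(l+r^{1/(k-1)})^{k-2}/w_l^2\le Cn^*.\tag{5}$$

Each round adds at most $3r$ dimensions, so $\dim V=\tilde O(r)$ throughout.

**Lemma 8 (Progress in one round).** *Suppose that $\|P_V^\perp U_J\|\le\mu=o(1)$ at the start of a round, and that $L=[r]\setminus J$ is nonempty. Put $\omega^2=\sum_{l\in L}w_l^2$. Then w.h.p. there is a set $A\subseteq L$ with $\sum_{l\in A}w_l^2\ge c\,\omega^2$ such that the updated subspace $V'$ satisfies $\|P_{V'}^\perp U_A\|\le C\eta$.*

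Start from $J=\emptyset$, and add $A$ to $J$ after each round. Since $V$ only grows, $\|P_V^\perp U_J\|^2\le Ct\eta^2$ after $t$ rounds. So the hypothesis of the lemma persists for $O(\log d)$ rounds. The quantity $\omega^2$ decreases geometrically, and it is at least $w_1^2\ge d^{-2\kappa}$ while $L$ is nonempty. Hence $J=[r]$ after $C\log d$ rounds, as required.

**Proof of Lemma 8:** Put $\bar u_j=P_Vu_j$ and $\delta=1/(2\kappa^2C_0)$. Call $j$ *touched* if $\|\bar u_j\|\ge\delta$.

*Step 1: touched components are found.* The matrix in line 4 is

$$\sum_jw_j\rho_{j,k}\,\bar u_j^{\otimes(k-2)}(u_j\otimes\bar u_j)^\top.$$

Its dimensions satisfy $a+\sqrt{ab}=\tilde O(d+r^{k-1})$. By Lemma 7(a) and (3), each touched $j$ has $\|P_{\mathcal R}^\perp\bar u_j^{\otimes(k-2)}\|\le C\eta$. Since $\mathcal R\subseteq V^{\otimes(k-2)}$, it follows that $\|P_{\mathcal R}u_j^{\otimes(k-2)}\|\ge\delta^{k-2}/2$.

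We have $\dim\mathcal R\le r$. By Lemma 7(b) and (4), the set $A$ of touched indices in $L$ satisfies $\|P_{V'}^\perp U_A\|\le C\eta$. If it carries half of $\omega^2$, we are done. Assume from now on that the untouched indices in $L$ carry at least half.

*Step 2: size of the residual.* For $Y\in\mathcal X(V)$, write

$$\psi(Y)=M_1-M_k(I,Y)=Uz(Y),\qquad z_j(Y)=w_j\big(\rho_{j,1}-\rho_{j,k}\langle Y,u_j^{\otimes(k-1)}\rangle\big).$$

The constraint gives $|\langle Y,u_j^{\otimes(k-1)}\rangle|\le C_0\|\bar u_j\|^{k-1}$. Hence $|z_j(Y)|\le Cw_j$ for all $j$, and $|z_j(Y)|\ge w_j/(2\kappa)$ for untouched $j$. In particular, $\psi:=\psi(X)$ satisfies $\|\psi\|\ge c\,\omega$.

The smallest singular value of $P_VU_J$ is at least $1/(2\kappa)$. So its columns have dual vectors $a_j\in V$, which form a matrix of norm at most $2\kappa$. The tensor

$$X_0=\sum_{j\in J}\frac{\rho_{j,1}}{\rho_{j,k}}\,a_j^{\otimes(k-1)}$$

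therefore lies in $\mathcal X(V)$, and $z_j(X_0)=0$ for $j\in J$. Thus $\psi_0:=\psi(X_0)=U_Lz_L(X_0)$ has norm at most $C\omega$.

Every $Y\in\mathcal X(V)$ has $\|Y\|_F=\tilde O(\sqrt r)$. Let $\hat\psi$ be the empirical residual in line 2. By Lemma 6,

$$\sup_{Y\in\mathcal X(V)}\|P_V(\hat\psi(Y)-\psi(Y))\|\le\tilde O\big(\sqrt{r^k/n}\big)\le\eta w_1\le\eta\omega.\tag{6}$$

Comparing $X$ with $X_0$ gives $\|P_V\psi\|\le C\omega$. Splitting $Uz(X)$ over $J$ and $L$ gives $\|P_V^\perp\psi\|\le\mu\kappa\|\psi\|+C\omega$. Together these give $\|\psi\|\le C\omega$.

*Step 3: the residual correlates with missing components.* The vector $P_V\hat\psi(X)$ is the shortest point of a convex set that contains $P_V\hat\psi(X_0)$. Its squared norm is therefore at most its inner product with $P_V\hat\psi(X_0)$. By (6),

$$\|P_V\psi\|^2\le\langle P_V\psi,\ U_Lz_L(X_0)\rangle+C\eta\omega^2 .$$

Splitting over $J$ and $L$ again,

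$$\|P_V^\perp\psi\|^2\le\langle P_V^\perp\psi,\ U_Lz_L(X)\rangle+C\mu\omega^2 .$$

Set $b_l=\max\{|\langle u_l,P_V\psi\rangle|,\ |\langle u_l,P_V^\perp\psi\rangle|\}$. Adding the two inequalities and using Step 2, we obtain

$$\sum_{l\in L}w_lb_l\ge c_1\omega^2,\qquad\sum_lb_l^2\le C\omega^2,$$

for a constant $c_1>0$. Define

$$A=\Big\{l\in L:\ b_l\ge\frac{c_1}4\max\Big(w_l,\ \frac{\omega}{\sqrt{l\log(er)}}\Big)\Big\}.$$

Since $\sum_{l\le r}1/l\le\log(er)$, Cauchy–Schwarz gives $\sum_{l\in L\setminus A}w_lb_l\le c_1\omega^2/2$. Hence $\sum_{l\in A}w_lb_l\ge c_1\omega^2/2$. A second use of Cauchy–Schwarz gives $\sum_{l\in A}w_l^2\ge c\,\omega^2$.

*Step 4: these components are found.* The batch in line 3 is independent of $X$, and $\|X\|_F=\tilde O(\sqrt r)$. By Lemma 6, we have $\|\theta-\psi\|\le\tilde O(\sqrt{dr/n})$. By the same lemma, the inner product of $\theta-\psi$ with each of the fixed vectors $P_Vu_l$ and $P_V^\perp u_l$ is at most $\tilde O(\sqrt{r/n})\le\eta w_1$ in absolute value.

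So for each $l\in A$, one of the vectors $\phi\in\{P_V\theta,P_V^\perp\theta\}$ has $|\langle u_l,\phi\rangle|\ge b_l/2$. For this $\phi$,

$$\frac{\|\phi\|^2}{\langle u_l,\phi\rangle^2}\le\tilde O\Big(\frac{\omega^2+dr/n}{b_l^2}\Big)\le\tilde O\Big(l+\frac{dr}{nw_l^2}\Big)\le\tilde O\big(l+r^{1/(k-1)}\big),$$

where the last step uses (4). Split $A$ according to $\phi$, and apply Lemma 7(b) to each part. By (5), we get $\|P_{V'}^\perp U_A\|^2\le\tilde O(n^*/n)\le\eta^2$. $\square$

### A.3 A cumulant bound for independent samples

We write $\operatorname{cum}$ for the joint cumulant over the prior. It is multilinear, and it vanishes when its arguments split into two independent groups. With at least two arguments, it is unchanged when constants are added to them.

**Lemma 9.** *Let $U$ have a finitely supported prior. Given $U$, let $z_1,\dots,z_n$ be independent with law $P_U=(1+\ell_U)Q$, where $\ell_U\in L^2(Q)$ and $\ell_U\ge-1/2$. For a scalar $t=t(U)$, put*

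$$K_s(z_1,\dots,z_s)=\operatorname{cum}\big(t,\ell_U(z_1),\dots,\ell_U(z_s)\big).$$

*Then every estimator $F$ of degree $D$ satisfies*

$$\mathbb E(F-t)^2\ge\operatorname{Var}(t)-\sum_{s=1}^D(2n)^s\|K_s\|_{L^2(Q^s)}^2 .$$

**Proof:** Let $F=\sum_{|B|\le D}F_B$ be the Hoeffding decomposition under $Q^n$. Let $P_i$ and $Q_i$ integrate out $z_i$ under $P_U$ and $Q$, respectively. For $A\subseteq[n]$, define

$$F_A^U=\prod_{i\in A}(I-Q_i)\prod_{i\notin A}P_i\,F=\sum_{B\supseteq A}\int F_B\prod_{i\in B\setminus A}\ell_U(z_i)\,dQ(z_i).$$

The Hoeffding components of $F$ under $P_U^n$ are $G_A=\prod_{i\in A}(I-P_i)\prod_{i\notin A}P_iF$. Since $(I-Q_i)P_i=0$, we have $F_A^U=\prod_{i\in A}(I-Q_i)G_A$. This is an orthogonal projection of $G_A$ in $L^2(Q^A)$. Using $P_U\ge Q/2$ and then Jensen's inequality,

$$\mathbb EF^2=\mathbb E_U\sum_A\|G_A\|_{P_U}^2\ \ge\ \sum_A2^{-|A|}\,\|\mathbb E_UF_A^U\|_Q^2 .$$

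Next, single out the block containing $t$ in the moment–cumulant formula:

$$\mathbb E\Big[t\prod_{i\in B}\ell_U(z_i)\Big]=\sum_{A\subseteq B}K_{|A|}(z_A)\ \mathbb E\prod_{i\in B\setminus A}\ell_U(z_i).$$

Integrating against $F_B$ and summing over $B$ gives

$$\mathbb E[tF]=\sum_{|A|\le D}\langle K_{|A|},\ \mathbb E_UF_A^U\rangle_Q.$$

Completing the square in each term, we find $2\mathbb E[tF]-\mathbb EF^2\le\sum_{s\le D}2^s\binom ns\|K_s\|^2$. The term $s=0$ equals $(\mathbb Et)^2$. $\square$

### A.4 Proof of Theorem 3

Put $d_0=\lfloor d/12\rfloor$. Call the last $6d_0$ coordinates *hidden*, and let $\Pi$ project onto them. In both of our priors, $u_j=e_j$ for all $j>r/2$. These components have total weight at least $1/2$. Let $\bar\pi(x,y)$ be the average of $\pi(y,x_j)$ over them, with weights proportional to $w_j$.

Put $Q_0=\mathcal N(0,I_d)\otimes P_Y$ and $Q=\bar\pi\,Q_0$. Then $P_U\ge Q/2$. By Jensen's inequality and regularity,

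$$\sup_y\mathbb E_x[1/\bar\pi(x,y)]\le C.\tag{7}$$

**Lemma 10.** *Suppose that $dP_U/dQ_0$ is a non-random function plus*

$$\sum_{j\in H}\sum_{i\ge1}\Psi_{j,i}\ \mathsf h_i(\langle v_j,x\rangle).$$

*Assume the following for some $w>0$ and $q\in[d^{-1/2},1]$, with $|H|\le cd$ and $|H|q^2\le1$.*

- *(H1) Each $\Psi_{j,i}$ is a non-random function of $y$ and of coordinates that are neither hidden nor used by $\bar\pi$. Moreover $\|\Psi_{j,i}\|_{Q_0}^2\le b_i$, where $\sum_ib_i\le Cw^2$ and $b_i\le Cw^2q^{k-i}$ for $i<k$.*
- *(H2) The $v_j$ are unit vectors on the hidden coordinates, with non-random squared entries $v_{j,a}^2\le C/d$. The rows $(v_{j,a})_{j\in H}$ are symmetrically distributed and independent across $a$.*
- *(H3) There is a graph on $H$ of maximum degree at most five, such that disjoint vertex sets with no edge between them index independent families of vectors.*

*Then $t=\sum_{j\in H}v_jv_j^\top$ satisfies $\operatorname{Var}(t)\ge\frac12\mathbb E\|t\|_F^2$, and every estimator of degree $D$ satisfies*

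$$\mathbb E\|F-t\|_F^2\ge\big(1-(2D)^C\,nw^2q^{k-2}/d\big)\operatorname{Var}(t).$$

**Proof:** We have $\|t\|_F^2\ge|H|$. The matrix $\mathbb Et$ is diagonal, with $\|\mathbb Et\|_F^2\le C|H|^2/d\le|H|/2$. This proves the first claim, and shows that $\operatorname{Var}(t)\ge|H|/2$.

Apply Lemma 9 to each entry of $t$, and let $\|K_s\|^2$ denote the sum over the entries. The random part of the density does not involve the coordinates used by $\bar\pi$. Integrating these out with (7), we may compute with the displayed sum and with norms under $Q_0$, at the cost of a factor $C^s$.

*Component indices.* Expand $K_s$ over $(j_0,\dots,j_s)\in H^{s+1}$. By (H3), a term vanishes unless these indices form a connected set. Counting spanning trees, at most $|H|(s+1)^{s-1}6^s$ tuples remain.

*Coordinate indices.* Fix one such tuple. By orthogonality of Hermite tensors, its term has squared norm at most

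$$\sum_{i_1,\dots,i_s\ge1}b_{i_1}\cdots b_{i_s}\ \big\|\operatorname{cum}\big(v_{j_0}^{\otimes2},v_{j_1}^{\otimes i_1},\dots,v_{j_s}^{\otimes i_s}\big)\big\|_F^2 .\tag{8}$$

An entry of this cumulant tensor has $N=2+i_1+\dots+i_s$ coordinate indices, arranged in $s+1$ groups. By (H2), it vanishes unless both of the following hold.

- *Evenness:* each coordinate occurs an even number of times.
- *Connectedness:* the groups form a connected graph, where two groups are joined if they share a coordinate.

A joint cumulant of $s+1$ signs is at most $(s+1)^{s+1}$ in absolute value. Draw the $N$ indices independently, giving an index attached to $v_j$ the law $(v_{j,a}^2)_a$. The squared Frobenius norm in (8) is then at most $(s+1)^{2s+2}\Pr[\text{even and connected}]$.

For independent uniform signs $\sigma_a$, the probability of evenness is the expectation of a product of $N$ factors of the form $\sum_av_{j,a}^2\sigma_a$. Each factor is bounded by one, and is sub-Gaussian with variance proxy $C/d$. By Hölder's inequality,

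$$\Pr[\text{even}]\le(CN'/d)^{N'/2}\qquad\text{for every }N'\le N.$$

A union bound over spanning trees, and over one pair of indices for each tree edge, gives

$$\Pr[\text{connected}]\le(s+1)^{s-1}(CN^2/d)^s .$$

If $N\le ks+2$, write $q=d^{-\lambda/2}$ with $\lambda\in[0,1]$. Take the geometric mean of the two bounds, with weights $\lambda$ and $1-\lambda$ and with $N'=N$. This gives

$$\Pr[\text{even and connected}]\le(Cs)^{Cs}q^N(dq^2)^{-s}=(Cs)^{Cs}q^2\prod_{a=1}^s\frac{q^{i_a-2}}d .$$

If $N>ks+2$, take $N'=ks+2$ and use $d^{-1/2}\le q$. The probability is then at most $(Cs)^{Cs}q^2(q^{k-2}/d)^s$.

By (H1), we have $\sum_ib_iq^{i-2}\le Cw^2q^{k-2}$ and $\sum_ib_i\le Cw^2$. Summing both cases in (8), and applying the triangle inequality over the tuples,

$$\|K_s\|^2\le|H|^2q^2\big((Cs)^Cw^2q^{k-2}/d\big)^s .$$

Finally, $|H|^2q^2\le|H|\le2\operatorname{Var}(t)$. The series in Lemma 9 is thus dominated by a geometric series whenever the claimed bound is nontrivial. $\square$

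To construct the priors, we use the Hermite addition formula. For $\alpha^2+\beta^2=1$,

$$\pi(y,\alpha\xi+\beta\xi')=\sum_{i\ge0}\varphi_i(y,\xi)\,\mathsf h_i(\xi'),\qquad\varphi_i=\beta^i\sum_{m\ge i}\binom mi^{1/2}\alpha^{m-i}\zeta_m(y)\,\mathsf h_{m-i}(\xi),$$

where $\zeta_0=1$. The mean of $\varphi_i$ over $\xi$ is $\beta^i\zeta_i$. By regularity,

$$\sum_{i\ge1}\|\varphi_i\|^2=\sum_m(1-\alpha^{2m})\|\zeta_m\|^2\le C\beta^2.\tag{9}$$

Up to a constant, $n^*$ is at most the largest of the numbers

$$n_0=\frac{d\,r^{(k-2)/(k-1)}}{w_1^2},\qquad n_j=\frac{d\min\{j,\sqrt d\}^{k-2}}{w_j^2}\quad(j\in[r]).$$

It suffices to give a prior for each of them.

**The prior for $n_0$: one masked component.** Let $v$ be a uniformly random sign vector on the hidden coordinates, normalized to unit length. Put $r'=\lfloor r/2\rfloor$, and suppose first that $r\ge18$. Set

$$u_1=v,\qquad u_l=\sqrt{1-\beta_l^2}\,e_l+\beta_lv,\qquad\beta_l=-\frac{w_1}{(r'-1)w_l}\qquad(2\le l\le r').$$

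Since $|\beta_l|\le1/(r'-1)$, the matrix $U$ is within $1/2$ of a matrix with orthonormal columns. The target $\Theta$ is a fixed multiple of $vv^\top$.

The coefficient of $\mathsf h_i(\langle v,x\rangle)$ in the density is

$$\Psi_i=w_1\zeta_i+\sum_{l=2}^{r'}w_l\,\varphi_i^{(l)}(y,x_l),$$

where $\varphi_i^{(l)}$ is $\varphi_i$ with $\beta=\beta_l$. By (9) and the triangle inequality, $\sum_{i\ge1}\|\Psi_i\|^2\le Cw_1^2$.

For $1\le i<k$, the mean of $\Psi_i$ over $x$ vanishes. For $i=1$ this holds because $w_1+\sum_lw_l\beta_l=0$, and otherwise because $\zeta_i=0$. The centered summands are orthogonal, so (9) gives

$$\|\Psi_i\|^2\le C\sum_lw_l^2\beta_l^2\le Cw_1^2/r .$$

Lemma 10 now applies with $|H|=1$, $w=w_1$ and $q=r^{-1/(k-1)}$. It gives the threshold $d/(w^2q^{k-2})=n_0$. If $r<18$, take all $\beta_l=0$. Then (H1) holds because $q$ is bounded below.

**The prior for $n_j$: flows on an expander.** If $j\le C\log d$, then $n_j=\tilde O(n_0)$ and the first prior suffices. Otherwise, we use $w_1\ge d^{-\kappa}$ and the pigeonhole principle to choose a set $H$ of indices at most $j/2$, such that:

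- $|H|$ is a positive multiple of 6, and $|H|\ge cj/\log d$;
- all weights in $H$ lie in $[w,1.2w]$, for some $w\le w_j$.

On every even number of vertices there is a 3-regular bipartite multigraph whose second largest adjacency eigenvalue is at most $2\sqrt2$ (Marcus et al., 2018). Place such a graph on $H$, and give each of its edges the squared length $\lambda_e^2=w^2/12$.

Also partition $H$ into triangles. Put $s_l=w_l^2-w^2/4$, which lies in $[0.75w^2,1.19w^2]$. In a triangle $\{a,b,c\}$, give the edge $ab$ the squared length $(s_a+s_b-s_c)/2>0$. Every vertex $l$ now has degree five, and $\sum_{e\ni l}\lambda_e^2=w_l^2$.

Color the edges properly with six colors, three for the bipartite graph and three for the triangles. Assign a separate block of $d_0$ hidden coordinates to each color. For each edge $e$, draw $g_e$ independently and uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$ in its block. Orient the edges arbitrarily. With $\alpha^2=1/|H|$, define for $l\in H$

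$$v_l=\frac1{w_l}\Big(\sum_{e\text{ into }l}\lambda_eg_e-\sum_{e\text{ out of }l}\lambda_eg_e\Big),\qquad u_l=\alpha e_{r+1}+\sqrt{1-\alpha^2}\,v_l .$$

For $l\notin H$, set $u_l=e_l$. Then (H2) and (H3) hold, $\sum_{l\in H}w_lv_l=0$, and $\Theta=(1-\alpha^2)t$.

*Conditioning.* An $a\times b$ matrix of independent signs has its singular values within $C(\sqrt b+x)$ of $\sqrt a$, with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.6.1). Since $r\le cd$, the matrix with columns $g_e$ therefore has singular values in $[1/2,3/2]$ with probability $1-e^{-cd}$.

On this event, $\|\sum_lz_lv_l\|^2$ is comparable to

$$\sum_{e=ab}\lambda_e^2\,(z_a/w_a-z_b/w_b)^2 .$$

By the spectral gap, this is comparable to the squared distance from $z$ to the line spanned by $w_H=(w_l)_{l\in H}$. That remaining direction is controlled by the coordinate $e_{r+1}$, since $\alpha\sum_{l\in H}w_l\ge\|w_H\|/1.2$. Hence $\|U_Hz\|$ is comparable to $\|z\|$, with absolute constants.

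*Condition (H1).* The coefficient of $\mathsf h_i(\langle v_l,x\rangle)$ is $w_l\,\varphi_i(y,x_{r+1})$. The terms with $i=1$ sum to $\varphi_1\cdot\langle\sum_lw_lv_l,x\rangle=0$, so we drop them. For $2\le i<k$, using $\alpha^2\le1/6$ and $\|\zeta_m\|\le1$,

$$\|\varphi_i\|^2\le\sum_{m\ge k}\binom mi\alpha^{2(m-i)}\le C\alpha^{2(k-i)} .$$

Together with (9), this gives (H1) for $q=\max\{1/|H|,d^{-1/2}\}$. This choice also satisfies $|H|q^2\le1$. Lemma 10 gives the threshold $d/(w^2q^{k-2})\ge c\,n_j/\log^{k-2}d$. $\square$

### A.5 Proof of Proposition 4

*Upper bound.* Fix a $1/(2k)$-net of the sphere, of size $e^{O(d)}$. Median of means estimates $M_k$ on all $k$-tuples of net points, with simultaneous error $O(\sqrt{d/n})$. Search for a tensor $T'=\sum_l\lambda_l'u_l'^{\otimes k}$ that agrees with these estimates to that accuracy, where $U'$ has unit columns and singular values in $[1/\kappa,\kappa]$. The injective norm of $T'-M_k$ is then at most $\nu=C\sqrt{d/n}$.

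Contract $k-2$ modes with the vector dual to $u_j$. This gives

$$\|w_j\rho_{j,k}u_ju_j^\top-U'\Delta U'^\top\|\le C\nu$$

for a diagonal matrix $\Delta$. The first matrix has rank one and $U'$ is well conditioned, so all but one entry of $\Delta$ are $O(\nu)$. Therefore $u_j$ is within $C\nu/w_1$ of some $\pm u_l'$. By (A1), distinct $j$ give distinct $l$.

*Lower bound.* Fix $u_j=e_j$ for $j\ge2$. Let $u_1$ range over $e^{cd}$ unit vectors orthogonal to these, with pairwise distances in $[3\epsilon,C\epsilon]$. By (7), the $\chi^2$ divergence between the sample laws for two choices $v,v'$ is at most

$$Cw_1^2\sum_m\|\zeta_m\|^2\big(1-\langle v,v'\rangle^m\big)\le Cw_1^2\epsilon^2 .$$

Fano's inequality gives $n\ge cd/(\epsilon^2w_1^2)$. $\square$

## Appendix B: Tensor Decomposition within the Span

We are given $V$ with $\dim V=\tilde O(r)$ and $\|P_V^\perp U\|=o(1)$. Put $\gamma=\eta\epsilon$. We repeatedly use that fixed tensor powers of a well-conditioned family are well conditioned, which follows from the Schur product theorem.

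**Refining the span.** Let $R=\mathrm{Range}(\mathbb R^d;V^{\otimes(k-1)})$. By Lemma 7(a),

$$\|P_R^\perp U\|^2\le\tilde O\big((d+r^{k-1})/(nw_1^2)\big)\le\gamma^2 .$$

Identify $R$ with $\mathbb R^r$, and write $\bar U=P_RU$, with columns $\bar u_j$.

**Removing the mixing weights.** Let $\mathcal W=\operatorname{span}\{\bar u_j\bar u_j^\top\}$ and $\hat{\mathcal W}=\mathrm{Range}(R^{\otimes2};R^{\otimes(k-2)})$. Both have dimension $r$. In this call $a+\sqrt{ab}\le2r^{k-1}$, so Lemma 7(a) gives

$$\|P_{\hat{\mathcal W}}-P_{\mathcal W}\|\le\tilde O\Big(\sqrt{r^{k-1}/(nw_1^2)}\Big)\le\gamma/\sqrt r .$$

**Whitening.** Among symmetric $B$ with $(2\kappa)^{-2}I\preceq B\preceq\kappa^2I$, find the one closest to $\hat{\mathcal W}$ in Frobenius norm. The matrix $\bar U\bar U^\top\in\mathcal W$ is feasible, and all feasible matrices have Frobenius norm $O(\sqrt r)$. Hence $\|B-B_0\|_F=O(\gamma)$ for some $B_0=\bar U\Delta\bar U^\top$ with $\Delta$ diagonal. The entries of $\Delta=\bar U^{-1}B_0\bar U^{-\top}$ are positive and of constant order.

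The matrix $[o_1|\dots|o_r]=B_0^{-1/2}\bar U\Delta^{1/2}$ is orthogonal. It is within $O(\gamma)$ of $B^{-1/2}\bar U\Delta^{1/2}$ in Frobenius norm. Consider the projectors onto the three $r$-dimensional spaces

$$B^{-1/2}\hat{\mathcal W}B^{-1/2},\qquad B^{-1/2}\mathcal WB^{-1/2},\qquad\operatorname{span}\{o_jo_j^\top\}.$$

The first two differ by $O(\gamma/\sqrt r)$ in spectral norm, and hence by $O(\gamma)$ in Frobenius norm. The last two differ by $O(\gamma)$ in Frobenius norm, because their spanning families do.

**Rounding.** Project a standard Gaussian $r\times r$ matrix onto the first space, and symmetrize. W.h.p. the result is $\sum_j\xi_jo_jo_j^\top$ plus an error of norm $O(\gamma\sqrt{\log d})$, where the $\xi_j$ are independent standard Gaussians. Keep its top eigenvector if the top eigenvalue gap is at least $1/\log d$. By the Davis–Kahan theorem, every kept vector is within $O(\gamma\log^{3/2}d)$ of some $\pm o_j$.

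Each $\xi_j$ is the largest with probability $1/r$. It exceeds all the others by $2/\log d$ with probability at least $c/r$. Indeed, this shift changes Gaussian tails by a bounded factor at thresholds below $2\sqrt{\log d}$, and larger thresholds contribute at most $d^{-2}$. So $O(r\log d)$ draws find every $o_j$ w.h.p.

Finally, multiply the kept vectors by $B^{1/2}$ and normalize. Each is then within $O(\gamma\log^{3/2}d)\le\epsilon$ of some $\pm u_j$. Since $\|u_j\pm u_l\|\ge\sqrt2/\kappa$ for $j\ne l$, duplicates can be removed greedily. $\square$
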